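# The Price of Unequal Magnitudes in Locally Private Sparse Vector Analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\epsilon$-local differential privacy, the squared error for averaging sparse ternary vectors falls like $e^{-\epsilon}$, while for general unit vectors it falls like $1/\epsilon$. Ternary vectors have few non-zero entries, and these entries have equal magnitudes. We ask how much of the gain survives when only the first property is kept. For real-valued $s$-sparse unit vectors in high dimension $d$, we prove that the minimax error from $n$ users is asymptotically
$$\frac dn\min\{\gamma_\epsilon^{-2},\ 2e^{-\epsilon}\ln s\},$$
where $\gamma_\epsilon^{-2}\sim 1/(2\epsilon)$ is the optimal constant for dense vectors. Thus sparsity does not improve even the leading constant until $\epsilon\approx\ln\ln s$. Past that point the error is $\frac14\ln s$ times that of ternary vectors of the same norm. The second term is attained by a weighted unary code followed by the Collision mechanism. At large budgets this construction attains the exact constant on every symmetric sparse domain, and the constant is given by a Lorentz $L_{2,1}$ norm. We also give an explicit formula, tight up to universal constants, for the large-sample risk of every symmetric domain at every $\epsilon\ge1$.

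## 1 Introduction

Local differential privacy (LDP) lets a server compute statistics from reports that users randomize on their own devices. A basic task is to average high-dimensional vectors with few non-zero entries. Wang et al. [1] model such data by the ternary domain
$$\mathcal X^s=\{x\in\{-1,0,1\}^d:\|x\|_0=s\}.$$
They propose the Collision mechanism for this domain, and suggest handling real values by normalization and stochastic rounding. We study the real-valued domain directly:
$$\mathcal B^s=\{x\in\mathbb R^d:\|x\|_0\le s,\ \|x\|_2\le1\}.$$
Our question is whether $\mathcal B^s$ is as easy as its subset $\mathcal X^s/\sqrt s$. It arises in both of the usual applications.

### 1.1 Sparsified Gradients

A federated learning client may keep the $s$ largest coordinates of its gradient and then clip the Euclidean norm. The result lies in $\mathcal B^s$, and its entries can span many orders of magnitude.

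### 1.2 Normalized Key-value Data

A user with $k\le s$ binary ratings may scale them by $1/\sqrt k$, so that all users have equal influence. Each vector then has a single magnitude, but that magnitude is private and differs between users.

### 1.3 Existing Results

For $\epsilon\le1$, ternary vectors and general vectors of the same norm have the same minimax rate [1], [2]. Factorization norms describe non-interactive estimation on general domains in this regime [3].

The two cases separate for larger budgets. On the Euclidean ball, PrivUnit has error of order $d/(n\epsilon)$ for $1\le\epsilon\le d$ [4], [5], and it is exactly optimal among unbiased randomizers [6]. For categorical data the error falls exponentially, and the sharp constant is known [7]. For sparse Bernoulli vectors, Barnes, Chen and Özgür [8] obtain the rate $dse^{-\epsilon}/n$ when $1\le\epsilon\le\ln(d/s)$, and $s^2\ln d/(n\epsilon)$ in a range of larger budgets.

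For $\mathcal B^s$ with $d\gg se^\epsilon$, these results give a lower bound of order $de^{-\epsilon}/n$ and an upper bound of order $(d/n)\min\{1/\epsilon,\sqrt s\,e^{-\epsilon}\}$. We show that neither is tight in general.

### 1.4 Our Contributions

- **The exact risk for real-valued sparse vectors.** It is $(1+o(1))(d/n)\min\{\gamma_\epsilon^{-2},2e^{-\epsilon}\ln s\}$ (Theorems 1 and 4). The two terms cross at $\epsilon=\ln\ln s+\ln\ln\ln s+\ln4+o(1)$. The lower bound allows bias and full interaction.
- **An optimal mechanism for arbitrary magnitudes.** The Ladder mechanism attains the exact large-budget risk $8de^{-\epsilon}A(K)^2/n$ on every symmetric sparse domain $K$, where $A$ is an $L_{2,1}$ functional (Theorems 2 and 4).
- **A formula for all symmetric domains.** Up to universal constants, the risk is the sum of a Euclidean term, a sorted-$\ell_1$ term, and a water-filling term over magnitudes (Theorems 3 and 5). Among sparse $\ell_p$ balls with $1<p<\infty$, the factor $\ln s$ appears only at $p=2$ (Corollary 1).

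Section 2 gives definitions, and Section 3 reviews the closest mechanisms. Section 4 proves the lower bounds. Sections 5 and 6 give matching mechanisms, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $\epsilon\ge1$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are universal unless a subscript says otherwise.

| Notation | Description |
|---|---|
| $\theta$ | $e^\epsilon-1$ |
| $x_k^*$ | the $k$-th largest magnitude in $x$ |
| $N_x(t)$ | the number of entries of $x$ with magnitude above $t$ |
| $l(v)$ | the level $\lceil\log_2\lvert v\rvert\rceil$ of a number $v\ne0$ |
| $\ell_k$ | $\ln(ed/k)$ |
| $\gamma_\epsilon$ | the positive root of $\theta\,\mathbb E(Z-\gamma)_+=\gamma$, where $Z\sim N(0,1)$ |

The function $\gamma_\epsilon$ is continuous, and Gaussian tail estimates give $\gamma_\epsilon^2\sim2\epsilon$ as $\epsilon\to\infty$. Hence $\gamma_\epsilon^2\asymp\epsilon$.

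### 2.1 Numerical Vectors

A *symmetric domain* is a compact set $K\subset\mathbb R^d$ that contains a non-zero vector and is invariant under permutations and sign changes of coordinates. It is *$s$-sparse* if each of its vectors has at most $s$ non-zero entries. Define
$$R=\max_{x\in K}\|x\|_2,\qquad \Lambda=\max_{x\in K}\sum_kx_k^*\sqrt{\ell_k},\qquad A=\sup_P\int_0^\infty\sqrt{\mathbb E_{x\sim P}N_x(t)}\,dt,$$
where $P$ ranges over finitely supported laws on $K$. The norm in $\Lambda$ is the sorted-$\ell_1$ (SLOPE) norm [9]. The integral in $A$ is a Lorentz $L_{2,1}$ norm. Note that $A\ge\max_K\|x\|_\infty$ and $A(\mathcal X^s)=\sqrt s$.

An *allocation* is a sequence $(w_l)_{l\in\mathbb Z}$ with $w_l\ge0$ and $\sum_lw_l\le1$. Define
$$W=\min_w\ \sup_{x\in K}\ \sum_{j:x_j\ne0}\frac{x_j^2}{\epsilon+e^\epsilon w_{l(x_j)}}.\tag{1}$$
The minimum exists because the allocations form a compact set in the product topology and each sum is continuous in $w$.

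### 2.2 Differential Privacy and Minimax Risks

A randomizer is $\epsilon$-LDP if changing its input changes the probability of any output event by a factor of at most $e^\epsilon$.

Our lower bounds cover fully interactive protocols with public randomness. As in [8], the transcript $\tau$ of such a protocol has density $\prod_{i=1}^nf_i(\tau,x_i)$ with respect to a fixed measure, where $f_i(\tau,x)\le e^\epsilon f_i(\tau,x')$ for all $x,x'$. For i.i.d. inputs from a law $P$ on $K$, let
$$\mathfrak M_n(K,\epsilon)=\inf_{\text{protocol},\,\hat\mu}\ \sup_P\ \mathbb E\|\hat\mu(\tau)-\mathbb E_Px\|_2^2.$$

The *cost* of a randomizer with decoded output $U$ is $\sup_x\mathbb E[\|U\|_2^2\mid x]$. If $\mathbb E[U\mid x]=x$, averaging the outputs shows that $n\mathfrak M_n$ is at most the cost.

## 3 Closely Related Works

**The Collision mechanism [1].** The input is a set $Y$ of $m$ items. A public, uniformly random function $H$ maps items to $[T]$, where $T>m$. Put $\Omega=m\theta+T$. The report $z$ takes each value in $H(Y)$ with probability $e^\epsilon/\Omega$, and the remaining probability is spread evenly over the other values. All probabilities lie in $[1/\Omega,e^\epsilon/\Omega]$, so the mechanism is $\epsilon$-LDP.

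An unbiased rounding of $\mathcal B^s$ to $\{0,\pm c\}^d$ needs $c\ge1$, and it needs $m\ge\sqrt s/c$ non-zero entries. Collision applied to the rounded vectors therefore costs at least a constant times $de^{-\epsilon}mc^2\ge de^{-\epsilon}\sqrt s$. This exceeds our bound by a factor of order $\sqrt s/\ln s$.

**The PrivUnitG mechanism [6].** For a unit vector $x$, draw $z$ from the standard Gaussian law on $\mathbb R^d$ reweighted by $1+\theta\mathbf 1\{\langle z,x\rangle>\gamma_\epsilon\}$. The equation defining $\gamma_\epsilon$ gives $\mathbb Ez=\gamma_\epsilon x$ and $\mathbb E\|z\|_2^2=d+\gamma_\epsilon^2$. Shorter vectors are first rounded to the sphere without bias. On a ball of radius $r$, the resulting unbiased randomizer has cost
$$r^2(1+d/\gamma_\epsilon^2).\tag{2}$$

**Sampling and projection mechanisms.** PCKV [10] reports one sampled entry, and [8] also treats budgets large enough to report several. We use sampling for the small entries in Section 6. The projection mechanisms of [11], [12] handle sparse vectors with entries in $[-1,1]$. We know the paper [13] only through its citation in [12]. We claim no novelty for order-of-magnitude rates on ternary or $[-1,1]$-valued domains.

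**Unary codes.** Aumüller, Lebeda and Pagh [14] combine unary codes with hashing in the central model. Non-uniform quantization is also classical. Our contribution to the encoding is the choice of step sizes and the proof that it is optimal among all protocols.

## 4 Minimax Lower Bounds

We follow the Fisher information method of [8]. Its variance bound does not detect the factor $\ln s$, and our hard instances lack the sub-Gaussian tails needed for its other main bound. We therefore estimate the tails of the score more precisely.

A *test pair* is a random pair $(a,g)$ of non-negative vectors in $\mathbb R^d$ such that $a$ takes finitely many values in $K$ and $\|g\|_2\le\sigma$ always. Let $\Pi$ be an independent, uniformly random signed permutation, and put $S_u=\langle u,\Pi g\rangle$. Call $\gamma>0$ *admissible* if
$$\theta\,\mathbb E(S_u-\gamma)_+\le\gamma\qquad\text{whenever }\|u\|_2^2=d.$$

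**Lemma 1.** *For every test pair, every admissible $\gamma$ and every $\eta\in(0,1)$,*
$$\mathfrak M_n(K,\epsilon)\ge\frac{(1-\eta)^4\,d\,(\mathbb E\langle a,g\rangle)^2}{n\gamma^2+10d^2\sigma^2/\eta^3}.$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *(a) The value $\sigma\sqrt{\theta/8}$ is always admissible.*

*(b) If $g_k=\sqrt{\ell_k}$ for all $k\le d$, then $\|g\|_2^2\le2d$ and $2\sqrt{\epsilon d}$ is admissible.*

*For the next two parts, suppose that $g$ is supported on the first $s$ coordinates and that $\mathbb EN_g(t)\le\omega^2/t^2$ for all $t>0$. Put $\rho=(1-1/d)^{s-1}\ge1/e$, and fix $\delta>0$.*

*(c) If $\epsilon\ge\epsilon_0(\delta)$, then the following value is admissible:*
$$\frac{1+\delta}{\rho}\max\Big\{\sigma\sqrt{2\epsilon},\ \omega\sqrt{e^\epsilon/2}\Big\}.$$

*(d) If $g$ is deterministic, $\sigma=1$, $\epsilon\le\epsilon_1$ and $\omega\le\omega_0(\delta,\epsilon_1)$, then $(1+\delta)\gamma_\epsilon/\rho$ is admissible.*

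*Proof.* See Appendix B. ∎

The two terms in (c) correspond to two ways in which $S_u$ can be large. Many small terms can add up, as in PrivUnitG, or one term can be large, as in Collision. Spreading the input over many magnitudes makes $\omega$ small and weakens the second route.

**Theorem 1.** *Suppose $s\to\infty$, $se^\epsilon/d\to0$ and $n\epsilon/d^2\to\infty$, where $\epsilon\ge1$ may vary. Then*
$$\mathfrak M_n(\mathcal B^s,\epsilon)\ge(1-o(1))\,\frac dn\min\{\gamma_\epsilon^{-2},\ 2e^{-\epsilon}\ln s\}.$$

*Proof.* Let $H_s=\sum_{k\le s}1/k$. Take $a_k=g_k=(kH_s)^{-1/2}$ for $k\le s$, and zero otherwise. This is the familiar example of a unit vector nearly orthogonal to every normalized ternary vector. We have $\langle a,g\rangle=\sigma=1$ and $\rho\to1$, and we may take $\omega^2=1/H_s$.

By passing to subsequences, assume that $\epsilon$ is bounded or tends to infinity. In the first case apply Lemma 2(d). In the second apply Lemma 2(c) and use $\gamma_\epsilon^2\sim2\epsilon$. In both cases the value
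$$\gamma=(1+2\delta)\max\Big\{\gamma_\epsilon,\sqrt{e^\epsilon/(2H_s)}\Big\}$$
is eventually admissible. Since $\gamma^2\gtrsim\epsilon$, the second term in the denominator of Lemma 1 is negligible. Let $\delta,\eta\to0$. ∎

**Theorem 2.** *Let $K$ be an $s$-sparse symmetric domain, which may vary with the parameters. Suppose $e^\epsilon/(\epsilon\ln2s)\to\infty$, $se^\epsilon/d\to0$ and $n\ge d^2/\epsilon$. Then*
$$\mathfrak M_n(K,\epsilon)\ge(8-o(1))\,\frac{d\,A(K)^2}{ne^\epsilon}.$$
*For $K=\mathcal X^s$, the first hypothesis can be replaced by $\epsilon\to\infty$.*

*Proof.* For $\mathcal X^s$, let $a=g$ be the indicator of $[s]$, and use Lemmas 1 and 2(a).

In general, fix a small $\delta>0$. Choose a finitely supported random $a\in K$ such that $\bar N(t)=\mathbb EN_a(t)$ satisfies $\int\sqrt{\bar N}\ge(1-\delta)A$. By symmetry we may take $a$ non-negative and supported on $[s]$.

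Let $v_1>v_2>\cdots$ be the positive values that its entries can take, and let $c_i$ be the expected number of entries equal to $v_i$. Give an entry $a_k=v_i$ a random rank $r_k$, uniform on $(c_1+\dots+c_{i-1},\,c_1+\dots+c_i]$. The expected counting measure of the ranks of entries above $t$ is then Lebesgue measure on $(0,\bar N(t)]$.

Put $g'_k=\max\{r_k,\delta^2\}^{-1/2}$ on the support of $a$, and zero elsewhere. Then
$$\mathbb EN_{g'}(t)\le t^{-2},\qquad \mathbb E\|g'\|_2^2\le1+\ln(s/\delta^2)=:\delta^2\sigma^2.$$
Writing $\beta=\max_K\|x\|_\infty\le A$, we also have
$$\mathbb E\langle a,g'\rangle=\int_0^\beta\!\!\int_0^{\bar N(t)}\frac{dr\,dt}{\sqrt{\max\{r,\delta^2\}}}\ge\int_0^\beta\Big(2\sqrt{\bar N(t)}-\delta\Big)dt\ge(2-3\delta)A.$$

The event $E=\{\|g'\|_2>\sigma\}$ has probability at most $\delta^2$. With $M(t)=\mathbb E[N_a(t);E]$,
$$\mathbb E[\langle a,g'\rangle;E]\le\int_0^\infty\!\!\int_0^\infty\min\{M(t),r^{-2}\}\,dr\,dt=2\int_0^\infty\sqrt{M(t)}\,dt\le2\delta A.$$
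The last step applies the definition of $A$ to the law of $a$ given $E$.

Thus $g=g'\mathbf 1_{E^c}$ gives a test pair with $\omega=1$, $\sigma^2=O_\delta(\ln2s)$ and $\mathbb E\langle a,g\rangle\ge(2-5\delta)A$. The hypotheses give $\epsilon\sigma^2=o(e^\epsilon)$ and $\rho\to1$. By Lemma 2(c), $(1+2\delta)\sqrt{e^\epsilon/2}$ is eventually admissible. Apply Lemma 1 and let $\delta,\eta\to0$. ∎

**Theorem 3.** *For every symmetric domain $K$, every $\epsilon\ge1$ and every $n\ge d^2/\epsilon$,*
$$n\,\mathfrak M_n(K,\epsilon)\gtrsim R^2+\Lambda^2/\epsilon+dW.$$

*Proof.* See Appendix C. ∎

## 5 Optimal Mechanism for Sparse Domains

The error of Collision grows linearly in the number of items. Splitting an item into $B$ items of weight $1/B$ divides the sum of squared weights by $B$, so a uniform refinement costs nothing. We can therefore represent each entry by many items and choose how to distribute them among magnitudes.

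**Definition 1 (Ladder).** A *ladder* consists of a finite set of rungs $r$ with weights $\Delta_r>0$, an integer $m$, and a randomized encoding. The encoding assigns to each coordinate $j$ of an input $x$ a set $C_j$ of rungs such that
$$\mathbb E\sum_{r\in C_j}\Delta_r=|x_j|,\qquad\text{and always}\quad\sum_j|C_j|\le m.$$
The *energy* of the ladder is $D=\sum_r\Delta_r^2$.

For example, a grid $0=t_0<t_1<\dots<t_B$ gives rungs of weight $t_r-t_{r-1}$. We round $|x_j|$ without bias to a neighboring grid point and take all rungs below that point.

**Definition 2 (Ladder mechanism).** Form the set $Y=\{(j,r,\operatorname{sgn}x_j):r\in C_j\}$ and pad it with dummy items to size $m$. Run Collision with $T=m\lceil e^\epsilon\rceil$. With $\kappa=e^\epsilon/\Omega-1/T$, decode the report $z$ as
$$U_j=\frac1\kappa\sum_r\Delta_r\big(\mathbf 1\{H(j,r,+)=z\}-\mathbf 1\{H(j,r,-)=z\}\big).$$

**Proposition 1.** *The Ladder mechanism is $\epsilon$-LDP and unbiased. On inputs with at most $s$ non-zero entries, its cost is at most*
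$$(1-e^{-\epsilon})^{-4}\,(8de^{-\epsilon}+2s)\,mD.$$

*Proof.* Privacy is inherited from Collision. Condition on $Y$, and put $p=e^\epsilon/\Omega$ and $I_y=\mathbf 1\{H(y)=z\}-1/T$.

If $y\notin Y$, then $H(y)$ is independent of $z$ and of all other hash values jointly. So $I_y$ has mean zero and second moment at most $1/T$, and it is orthogonal to every other $I_{y'}$.

If $y\in Y$, then $\mathbb EI_y=\kappa$ and $\mathbb EI_y^2\le p=\kappa+1/T$. For distinct $y,y'\in Y$, we have $\mathbb P[H(y)=H(y')=z]=p/T$, so $\mathbb EI_yI_{y'}=-\kappa/T<0$.

The means show that $U$ is unbiased. Items of $Y$ in one coordinate have the same sign, so all cross terms in $\mathbb EU_j^2$ are non-positive. Hence
$$\mathbb E\|U\|_2^2\le\kappa^{-2}(2d/T+s\kappa)D.$$
Finally, $T\ge me^\epsilon$ and $\Omega\le2me^\epsilon$, which gives $\kappa=\theta(T-m)/(T\Omega)\ge(1-e^{-\epsilon})^2/(2m)$. ∎

**Lemma 3.** *(a) For every integer $B\ge1$, the domain $\mathcal B^s$ has a ladder with $m=B+s$ and $mD\le\frac14(1+s/B)(5+\ln B)$.*

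*(b) For every $\delta\in(0,1)$, each $s$-sparse symmetric domain has a ladder with $m=O(s^{3/2}/\delta^2)$ and $mD\le(1+\delta)^3A^2$.*

*Proof.* (a) Use the grid $t_r=\sqrt{r/B}$ for $0\le r\le B$. Coordinate $j$ takes at most $\lceil Bx_j^2\rceil$ rungs, so $m=B+s$ suffices. Also
$$BD=\sum_{r=1}^B(\sqrt r-\sqrt{r-1})^2\le1+\sum_{r=2}^B\frac1{4(r-1)}\le\frac{5+\ln B}4.$$

(b) Put $L=\lceil\sqrt s/\delta\rceil$, $h=\max_K\|x\|_\infty/L$ and $N_i(x)=N_x((i-1)h)$ for $i\in[L]$. There are finitely many vectors $(N_i(x))_{i\le L}$. Let $\bar N$ maximize $\sum_ih\sqrt{\bar N_i}$ over their convex hull, and call the maximum $A'$. Comparing the sum with an integral gives $A'\le A+h\sqrt s\le(1+\delta)A$.

Each $N_i$ is positive somewhere on $K$, and the square root has infinite slope at zero. Hence every $\bar N_i$ is positive, and first-order optimality gives
$$\sum_ihN_i(x)/\sqrt{\bar N_i}\le A'\qquad\text{for all }x\in K.$$

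Set $B=sL/(\delta A')$. Form a grid by cutting the cell $((i-1)h,ih]$ into $B_i=\lceil Bh/\sqrt{\bar N_i}\rceil$ equal pieces. An input takes at most $\sum_iB_iN_i(x)\le BA'+sL=(1+\delta)BA'$ rungs. The energy is $D=\sum_ih^2/B_i\le A'/B$. Both claims follow. ∎

**Theorem 4.** *Under the hypotheses of Theorems 1 and 2, respectively,*
$$\mathfrak M_n(\mathcal B^s,\epsilon)\sim\frac dn\min\{\gamma_\epsilon^{-2},\,2e^{-\epsilon}\ln s\},\qquad \mathfrak M_n(K,\epsilon)\sim\frac{8d\,A(K)^2}{ne^\epsilon}.$$
*The first is attained by the better of PrivUnitG and Ladder, and the second by Ladder.*

*Proof.* By (2), PrivUnitG costs $(1+o(1))d/\gamma_\epsilon^2$. This settles the first claim when $\epsilon$ is bounded. When $\epsilon\to\infty$, the bound in Proposition 1 is $(8+o(1))de^{-\epsilon}mD$. Use Lemma 3(a) with $B=\lceil s\ln s\rceil$ for the first claim, and Lemma 3(b) with $\delta\to0$ for the second. ∎

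Since $A(\mathcal X^s/\sqrt s)=1$, the ratio between the real-valued and ternary risks is asymptotically
$$\min\Big\{\frac{e^\epsilon}{16\epsilon},\ \frac{\ln s}4\Big\}$$
when $\epsilon\to\infty$ under the hypotheses of Theorem 1.

On $\mathcal B^s$, a user evaluates $O(s\log s)$ hash values and sends $O(\epsilon+\log s)$ bits. Any $(\epsilon_c,\delta)$ guarantee for shuffled Collision reports with parameters $m,T$ also holds for Ladder. To see this, condition on the users' encodings and use joint convexity of the hockey-stick divergence.

## 6 Optimal Mechanism for General Domains

Without sparsity, or when $se^\epsilon>d$, we split the input by rank. Among the largest $de^{-\epsilon}$ entries, the allocation in (1) decides which levels go to Ladder and which to PrivUnitG. The remaining entries are sampled.

**Theorem 5.** *For every symmetric domain and every $\epsilon\ge1$, there is an unbiased $\epsilon$-LDP randomizer of cost $O(R^2+\Lambda^2/\epsilon+dW)$. Consequently, for $n\ge d^2/\epsilon$,*
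$$n\,\mathfrak M_n(K,\epsilon)\asymp R^2+\Lambda^2/\epsilon+dW.$$

*Proof.* See Appendix D for the randomizer, and Theorem 3 for the lower bound. ∎

**Corollary 1.** *Let $1\le s\le d$, $\epsilon\ge1$ and $n\ge d^2/\epsilon$. Then*
$$n\,\mathfrak M_n(\mathcal B^s,\epsilon)\asymp1+\frac{s\ln(ed/s)}\epsilon+d\min\Big\{\frac1\epsilon,\frac{\ln2s}{e^\epsilon}\Big\}.$$
*For $K=\{x:\|x\|_0\le s,\|x\|_p\le1\}$ with $1<p<\infty$ and $p\ne2$,*
$$n\,\mathfrak M_n(K,\epsilon)\asymp_p\max\{1,s^{1-2/p}\}(1+de^{-\epsilon})+\frac{s^{2-2/p}\ln(ed/s)}\epsilon.$$

*Proof.* For all these $p$, including $p=2$, we have $R^2=\max\{1,s^{1-2/p}\}$. Hölder duality and the identity $\ell_k=\ell_s+\ln(s/k)$ give
$$\Lambda=\|(\sqrt{\ell_k})_{k\le s}\|_{p/(p-1)}\asymp_ps^{1-1/p}\sqrt{\ell_s}.$$
Always $R^2/(2e^\epsilon)\le W\le R^2/\epsilon$. For a sharper upper bound we choose an allocation and bound $Q=\sum_jx_j^2/w_{l(x_j)}$, using $W\le e^{-\epsilon}\sup_xQ$.

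- If $p<2$, take $w_l=c_p2^{(2-p)l}$ for $l\le0$. Then $Q=O_p(1)$.
- If $p>2$, put $t=s^{-1/p}$ and $\alpha=\min\{1,p-2\}$, and take $w_l=c_p\min\{2^l/t,t/2^l\}^\alpha$. Each non-zero entry contributes $O_p(t^2(1+|x_j/t|^p))$, so $Q=O_p(st^2)=O_p(R^2)$.
- If $p=2$, take $w_l=c/\ln2s$ when $s^{-1/2}\le2^l\le1$, and $w_l=c2^l\sqrt s$ at lower levels. Then $Q=O(\ln2s+\|x\|_1/\sqrt s)=O(\ln2s)$.

For the lower bound at $p=2$, every allocation has some $0\le i\le\log_4s$ with $w_{-i}\le1/(1+\lfloor\log_4s\rfloor)$. The vector with $4^i$ entries equal to $2^{-i}$ then shows $W\gtrsim\min\{1/\epsilon,e^{-\epsilon}\ln2s\}$. ∎

The last step uses only normalized ternary vectors. So the rate for $\mathcal B^s$, including the factor $\ln2s$, already holds for the key-value domain $\bigcup_{1\le k\le s}\mathcal X^k/\sqrt k$ of Section 1.2.

## 7 Conclusion

Equal magnitudes matter once the privacy budget is large. Without them, the dense mechanism stays asymptotically optimal up to $\epsilon\approx\ln\ln s$, and beyond that point every protocol loses a factor $\frac14\ln s$ against ternary data. Collision remains optimal there if its input is encoded by a suitable ladder.

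**Future work.** The sharp constants are asymptotic, and we have not evaluated Ladder experimentally. The lower bounds assume many users, and biased estimators can do better with few. We also leave open whether the factor $\ln s$ is necessary in the single-message shuffle model.

## References

[1] S. Wang, J. Li, Y. Li, J. Li, W. Yang, H. Yan. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410, 2023.

[2] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[3] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[4] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

[5] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

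[6] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[7] M. Ye, A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. arXiv:1810.07283, 2018.

[8] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[9] P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.

[10] X. Gu, M. Li, Y. Cheng, L. Xiong, Y. Cao. PCKV: locally differentially private correlated key-value data collection with optimized utility. *USENIX Security*, 2020.

[11] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, E. Shi. Locally differentially private sparse vector aggregation. *IEEE S&P*, 2022.

[12] P. Zhao et al. Robust estimation of sparse numerical vectors under local differential privacy. arXiv:2607.27815, 2026.

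[13] *Sparse estimation under local differential privacy at all privacy levels*, as cited in [12].

[14] M. Aumüller, C. J. Lebeda, R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. arXiv:2106.10068, 2021.

[15] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[16] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[17] D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 1971.

## Appendix A: Proof of the Information Bound

We use the multivariate van Trees inequality [15]. Consider a smooth model indexed by $v\in[-b,b]^d$, with Fisher information $I(v)$, and the prior density $\prod_jb^{-1}\cos^2(\pi v_j/2b)$. Every estimator of a smooth function $\mu(v)\in\mathbb R^d$ satisfies
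$$\mathbb E\|\hat\mu-\mu(v)\|_2^2\ge\frac{(\mathbb E\operatorname{div}\mu)^2}{\mathbb E\operatorname{tr}I+d\pi^2/b^2}.\tag{3}$$

**1) The model.** Put $X=\Pi a$, $G=\Pi g$, $\chi(t)=\eta\tanh(t/\eta)$ and $b=\eta^{3/2}/\sigma$. Reweight the law of $(a,g,\Pi)$ by $1+\chi(\langle v,G\rangle)$. The result is a probability law because $\chi$ is odd. Write $\mathbb E_v$ for its expectation, and give each user an independent copy of $X$. Since $X$ has finite support, all differentiations under integrals below are valid.

**2) The mean.** For $\mu(v)=\mathbb E_vX$ we have $\operatorname{div}\mu=\mathbb E[\langle a,g\rangle\chi'(\langle v,G\rangle)]$. Now $1-\chi'(t)\le t^2/\eta^2$, and
$$\mathbb E[\langle v,G\rangle^2\mid a,g]=\|v\|_2^2\|g\|_2^2/d\le\eta^3.$$
Therefore $\operatorname{div}\mu\ge(1-\eta)\mathbb E\langle a,g\rangle$.

**3) One user's score.** For any random variable $F\in[1,e^\epsilon]$, admissibility gives
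$$\mathbb E[F(S_u-\gamma)]\le-\gamma+\theta\,\mathbb E(S_u-\gamma)_+\le0.$$
Maximizing over $u$ yields $\|\mathbb E[FG]\|_2\le\gamma\,\mathbb EF/\sqrt d$.

Fix a transcript of positive density, and scale $f=f_i(\tau,\cdot)$ to take values in $[1,e^\epsilon]$. Put $F=1+(f(X)-1)\chi'(\langle v,G\rangle)$, which lies in $[1,f(X)]$. By symmetry, $\mathbb EG=\mathbb E[\chi'(\langle v,G\rangle)G]=0$. Hence $\nabla_v\mathbb E_vf(X)=\mathbb E[FG]$. Also $\mathbb EF\le\mathbb Ef(X)\le\mathbb E_vf(X)/(1-\eta)$. So $q_i(\tau,v)=\mathbb E_vf_i(\tau,X)$ satisfies
$$\|\nabla_v\ln q_i\|_2\le\frac\gamma{(1-\eta)\sqrt d}.$$

**4) The transcript.** The identity $\int\prod_iq_i(\tau,v_i)\,d\tau=1$ holds even when the users have different parameters $v_i$. Differentiating in two of these parameters shows that the scores of distinct users are orthogonal. Thus $\operatorname{tr}I\le n\gamma^2/((1-\eta)^2d)$. Substituting into (3) proves Lemma 1. ∎

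## Appendix B: Proof of the Admissible Values

**Part (a).** The variable $S_u$ is symmetric, with $\mathbb ES_u^2\le\sigma^2$. Since $(|t|-\gamma)_+\le t^2/(4\gamma)$, we get $\mathbb E(S_u-\gamma)_+\le\sigma^2/(8\gamma)$.

**Part (b).** For $J$ uniform on $[d]$, the variable $\ell_J-1$ is stochastically dominated by a standard exponential. Hence $\mathbb E\ell_J^k\le2^kk!$. It follows that $\|g\|_2^2\le2d$ and, by expanding the series, that $\mathbb E\cosh(tg_J)\le e^{t^2}$.

The entries of a uniformly permuted vector are negatively associated. So the expectation of a product of non-negative increasing functions of distinct entries is at most the product of the expectations [16]. Therefore
$$\mathbb Ee^{\lambda S_u}\le\prod_j\mathbb E\cosh(\lambda u_jg_J)\le e^{\lambda^2d}.$$
Take $\lambda=\sqrt{\epsilon/d}$ and $\gamma=2\sqrt{\epsilon d}$. The inequality $t_+\le e^{\lambda t}/\lambda$ gives $\mathbb E(S_u-\gamma)_+\le e^{-\epsilon}\sqrt{d/\epsilon}\le\gamma/\theta$.

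**Reduction to independent terms.** For $k\le s$, take independent uniform indices $J_k\in[d]$ and signs $\xi_k$. Put $Y_k=g_k\xi_ku_{J_k}$ and $\bar S=\sum_kY_k$.

Let $I$ be the set of $k$ whose index $J_k$ is not repeated, so that $\mathbb P[k\in I]=\rho$. Extend $(J_k)_{k\in I}$ uniformly at random to an injection $\iota:[s]\to[d]$. By invariance under relabeling of $[d]$, the injection $\iota$ is uniform and independent of $I$. We may therefore realize $S_u$ as $\sum_kg_k\xi_ku_{\iota(k)}$.

The sum $S'=\sum_{k\in I}Y_k$ is obtained from $\bar S$ by averaging over the signs outside $I$, and $\mathbb E[S'\mid g,\xi,\iota]=\rho S_u$. Two applications of Jensen's inequality give
$$\mathbb E(\rho S_u-\gamma)_+\le\mathbb E(\bar S-\gamma)_+.$$
So $\gamma/\rho$ is admissible whenever, for all $u$ with $\|u\|_2^2=d$,
$$\theta\,\mathbb E(\bar S-\gamma)_+\le\gamma.\tag{4}$$

Given $g$, the $Y_k$ are independent and symmetric, with total variance at most $\sigma^2$. Averaging over $g$ as well,
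$$\sum_k\mathbb P[|Y_k|>t]=\frac1d\sum_{j:u_j\ne0}\mathbb EN_g(t/|u_j|)\le\frac{\omega^2}{t^2}.\tag{5}$$

We need an inequality of Fuk–Nagaev type [17] with both leading constants sharp. Its error term is linear in the laws of the summands, which lets us average over $g$.

**Lemma 4.** *Let $Y_k$ be independent and symmetric with $\sum_k\mathbb EY_k^2\le1$. For $h\ge1$, put $\nu(t)=\sum_k\mathbb P[|Y_k|>t]$ and $L=\sum_k\mathbb E\min\{|Y_k/h|^3,1\}$. For every $\alpha\in(0,1/2)$,*
$$\mathbb P\Big[\sum_kY_k>h\Big]\le e^{-(1-\alpha)h^2/2}+\tfrac12\nu((1-\alpha)h)+C_\alpha L/h.$$

*Proof.* Fix $0<b\le h$. Let $p(r)$ be the largest probability that a subsum of the truncated variables $Y_k\mathbf 1\{|Y_k|\le b\}$ exceeds $r$. For every $\lambda>0$, Chernoff's bound gives
$$p(r)\le\exp\big(-\lambda r+(\cosh\lambda b-1)/b^2\big).$$

Split the event according to whether zero, one, or at least two of the $|Y_k|$ exceed $b$. In the middle case, either that term exceeds $(1-\alpha)h$ or the truncated sum of the others exceeds $\alpha h$. Hence
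$$\mathbb P\Big[\sum_kY_k>h\Big]\le p(h)+\tfrac12\nu((1-\alpha)h)+\nu(b)p(\alpha h)+\nu(b)^2.\tag{6}$$
Also $\nu(b)\le(h/b)^3L$ and $L\le h^{-2}$.

If $L\le h^{-13}$, take $b=\alpha/h$. For $r\le h$, the choice $\lambda=r$ gives $p(r)\le e^{-(1-\alpha)r^2/2}$, because $\cosh y-1\le(1+\alpha)y^2/2$ on $[0,\alpha]$. Since $\nu(b)\le h^6L/\alpha^3$, the last two terms of (6) are $O_\alpha(L/h)$.

If $L>h^{-13}$, take $b=\alpha h/7$ and $\lambda=\ln(1+b^2)/b$. Then
$$p(h)\le p(\alpha h)\le e(1+b^2)^{-7}=O_\alpha(h^{-14})=O_\alpha(L/h).$$
Since $\nu(b)=O_\alpha(L)$, the last two terms of (6) are again $O_\alpha(L/h)$. ∎

**Part (c).** Rescale so that $\sigma=1$, and choose $\alpha\in(0,1/2)$ with $(1-\alpha)(1+\delta)>1$. Apply Lemma 4 conditionally on $g$. By (5),
$$\mathbb EL=\int_0^13r^2\,\mathbb E\nu(rh)\,dr\le3\omega^2/h^2.$$
Averaging over $g$ and integrating over $h\ge\gamma\ge1$ gives
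$$\mathbb E(\bar S-\gamma)_+\le\frac2\gamma e^{-(1-\alpha)\gamma^2/2}+\frac{\omega^2}{2\gamma}\Big(\frac1{(1-\alpha)^2}+\frac{3C_\alpha}\gamma\Big).$$
For $\gamma=(1+\delta)\max\{\sqrt{2\epsilon},\omega\sqrt{e^\epsilon/2}\}$, we obtain
$$\frac\theta\gamma\,\mathbb E(\bar S-\gamma)_+\le\frac1\epsilon+\frac1{(1+\delta)^2(1-\alpha)^2}+\frac{3C_\alpha}{\sqrt{2\epsilon}}.$$
This is below $1$ for $\epsilon\ge\epsilon_0(\delta)$, which proves (4).

**Part (d).** Suppose that (4) fails at $\gamma=(1+\delta)\gamma_\epsilon$ along a sequence with $\omega\to0$. We may assume $\epsilon\to\epsilon_*$. Truncate the $Y_k$ at $b=\sqrt\omega$. By (5), the discarded part has expected absolute value at most $2\omega^2/b\to0$.

The truncated sums have variance at most $1$, so they are uniformly integrable. Their terms tend to zero uniformly, so by Lindeberg's theorem a subsequence converges in law to $cZ$ with $0\le c\le1$. Along this subsequence, the left side of (4) tends to
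$$(e^{\epsilon_*}-1)\,\mathbb E\big(cZ-(1+\delta)\gamma_{\epsilon_*}\big)_+\le\gamma_{\epsilon_*}.$$
The right side tends to $(1+\delta)\gamma_{\epsilon_*}$, which is a contradiction. This completes the proof of Lemma 2. ∎

## Appendix C: Proof of the General Lower Bound

It suffices to prove the bound for each of the three terms. We use Lemma 1 with $\eta=1/2$.

**1) The term $R^2$.** Restrict to laws on $\{x,-x\}$ with $\|x\|_2=R$. This is Bernoulli estimation, whose risk is at least a constant times $R^2/n$ even without privacy.

**2) The term $\Lambda^2/\epsilon$.** Let $a=x^*$ attain $\Lambda$, and let $g_k=\sqrt{\ell_k}$. Lemmas 1 and 2(b) give
$$\mathfrak M_n\gtrsim\frac{d\Lambda^2}{n\epsilon d+d^3}\gtrsim\frac{\Lambda^2}{n\epsilon}.$$

**3) A saddle point for $W$.** Let $F(w,x)$ be the sum in (1). The open sets $\{w:F(w,x)>W/2\}$ cover the allocations. So some finite $K_0\subset K$ has $W_0:=\min_w\max_{K_0}F\ge W/2$.

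Only finitely many levels occur in $K_0$, and $F$ is convex in $w$. The finite-dimensional minimax theorem gives a saddle point $(w,P)$, where $P$ is a law on $K_0$. Put
$$\lambda_l=\epsilon+e^\epsilon w_l,\qquad E_l=\mathbb E_P\sum_{j:l(x_j)=l}x_j^2.$$
Then $F(w,x)\le W_0$ on $K_0$, and $w$ minimizes $\sum_lE_l/\lambda_l$ with value $W_0$.

Optimality implies that $\sum_lw_l=1$ and that there is a $\zeta$ with $E_l/\lambda_l^2\le\zeta$ for all $l$, with equality when $w_l>0$. Consequently
$$\zeta e^\epsilon=\sum_le^\epsilon w_lE_l/\lambda_l^2\le W_0.$$

**4) The test pair.** We smooth the allocation so that different levels of $a$ give well-separated magnitudes in $g$. Put
$$\tilde w_l=\sum_i2^{-|l-i|/2}w_i,\qquad\tilde\lambda_l=\epsilon+e^\epsilon\tilde w_l,\qquad c_l=2^l/\tilde\lambda_l.$$
Then $\tilde\lambda_l\ge\lambda_l$, $\sum_l\tilde w_l\le6$ and $c_{l+1}\ge\sqrt2c_l$.

Draw $x\sim P$. Let $a_j=|x_j|$, and let $g_j=a_j/\tilde\lambda_{l(a_j)}$ on the support of $a$ and zero elsewhere. Because $\tilde w/6$ is an allocation,
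$$\mathbb E\langle a,g\rangle=\sum_lE_l/\tilde\lambda_l\ge W_0/6.$$
Also $\|g\|_2^2\le F(w,x)/\epsilon\le W_0/\epsilon$.

The expected number of entries of $a$ at level $l$ is at most $4E_l/4^l\le4\zeta/c_l^2$, and each such entry has $g_j\le c_l$. Hence
$$\mathbb EN_g(t)\le\sum_{l:c_l>t}4\zeta/c_l^2\le8W_0e^{-\epsilon}/t^2.$$

We can therefore take $\sigma^2=W_0/\epsilon$ and $\omega^2=8W_0e^{-\epsilon}$. Some $\gamma=O(\sqrt{W_0})$ is admissible, by Lemma 2(c) with $s=d$ and $\delta=1$ when $\epsilon\ge\epsilon_0(1)$, and by Lemma 2(a) otherwise. Lemma 1 now gives $\mathfrak M_n\gtrsim dW_0/(n+d^2/\epsilon)\gtrsim dW/n$. ∎

## Appendix D: Construction of the General Mechanism

Let $w$ attain (1). Rank the coordinates of $x$ by decreasing magnitude, breaking ties by index. Split $x$ into four parts:

1. entries of rank $k\le de^{-\epsilon}$ whose level satisfies $e^\epsilon w_l\le\epsilon$;
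2. the other entries of rank $k\le de^{-\epsilon}$;
3. entries of rank $k>de^{-\epsilon}$ with $\ell_k>\epsilon/24$;
4. the remaining entries, which have $\ell_k\le\epsilon/24$.

For each part we construct an $\epsilon$-LDP randomizer whose mean is that part. The user runs one of the four, chosen uniformly, and the server multiplies the output by $4$. This is $\epsilon$-LDP and unbiased, and its cost is at most four times the sum of the four costs.

**Part 1.** Its squared norm is at most $\min\{R^2,2\epsilon W\}$. By (2), PrivUnitG costs $O(R^2+dW)$.

**Part 2.** Only finitely many levels have $e^\epsilon w_l>\epsilon$, and the entries of this part satisfy $\sum_jx_j^2/w_{l(x_j)}\le2e^\epsilon W$. Give each such level its own $B_l=\lceil B4^l/w_l\rceil$ rungs of weight $2^l/B_l$. An entry at level $l$ takes all of them with probability $|x_j|/2^l$, and none otherwise.

This ladder has $m\le8Be^\epsilon W+d$ and $D\le1/B$. For large $B$ we get $mD\le9e^\epsilon W$. The part has at most $de^{-\epsilon}$ non-zero entries, so Proposition 1 gives cost $O(dW)$.

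**A sampling step.** Let $y$ be the restriction of $x$ to some ranks in $[k_1,k_2]$, and let $F\ge\sum_{k\le k_2}x_k^*$ be positive. An *$F$-sample* of $y$ equals the signed basis vector $\operatorname{sgn}(y_j)\mathbf e_j$ with probability $|y_j|/F$. With the remaining probability it is uniform on the $2d$ signed basis vectors. Its mean is $y/F$. Since $x_k^*\le F/k$ for $k\le k_2$, its density with respect to the uniform law is at most $1+2d/k_1$.

**Part 3.** We can take $F=\Lambda\sqrt{24/\epsilon}$, and the density of an $F$-sample is at most $1+2e^\epsilon$. Report an $F$-sample with probability $1/6$, and a uniform signed basis vector otherwise. The report has density in $[5/6,\,1+e^\epsilon/3]$, so it is $\epsilon$-LDP because $e^\epsilon\ge2$. Multiplying it by $6F$ gives the correct mean at cost $O(\Lambda^2/\epsilon)$.

**Part 4.** For each integer $i\ge0$ with $2^i\le\epsilon/24$, let $y^i$ consist of the entries of this part with $2^i\le\ell_k<2^{i+1}$. Put
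$$F_i=\sum_{k:\ell_k\ge2^i}x_k^*,\qquad q_i=24\Lambda\,2^{i/2}/\epsilon.$$
Summing a geometric series gives $\sum_i2^{i/2}F_i\le4\Lambda$.

Independently for each $i$, round $F_i/q_i$ without bias to a neighboring integer $n_i$, and draw a list of $n_i$ independent $F_i$-samples of $y^i$. Let $V$ be the sum of all samples, with those in list $i$ weighted by $q_i$. Its mean is Part 4. Since $\operatorname{Var}n_i\le\mathbb En_i$ and each sample has unit norm, the sum of list $i$ has total variance at most $\mathbb En_i$. Hence
$$\mathbb E\|V\|_2^2\le R^2+\sum_iq_iF_i\le R^2+96\Lambda^2/\epsilon.$$

Define a reference law under which the lists are independent, each has length $k\ge0$ with probability $2^{-k-1}$, and all samples are independent and uniform. Under this law, $\mathbb EV=0$ and $\mathbb E\|V\|_2^2=\sum_iq_i^2\le48\Lambda^2/\epsilon$.

A true sample in list $i$ has density at most $1+2\exp(2^{i+1}-1)\le\exp(2^{i+1})$. So the log-density of the true lists with respect to the reference law is at most
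$$\sum_i\big((n_i+1)\ln2+2^{i+1}n_i\big)\le3\sum_i2^i\Big(\frac{F_i}{q_i}+2\Big)\le\frac\epsilon2+\frac\epsilon2.$$

Report the true lists with probability $1/3$, and reference lists otherwise. The report has density in $[2/3,\,(2+e^\epsilon)/3]$, so it is $\epsilon$-LDP. Decoding it as $3V$ gives the correct mean at cost $O(R^2+\Lambda^2/\epsilon)$. Adding the four costs proves Theorem 5. ∎
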